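\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lmin}{\underline{\Lambda}}
\newcommand{\Ltr}{\widetilde{\Lambda}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bmax}{b_{\max}}
\newcommand{\step}[1]{\medskip\noindent\underline{Step #1}:}

\title{Smoothing the default flux truncates systemic events\\ in the supercooled Stefan problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
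We consider the regularisation by which Cuchiero, Reisinger and Rigger compute optimal bailouts in the drift controlled supercooled Stefan problem. It replaces the default rate by an average of the diffusive flux over a layer of width $h$, and we ask which model is being solved as $h\to0$. We keep the absorption at zero exact, which amounts to sending their second smoothing parameter to zero first. The initial density is Lipschitz and piecewise monotone, vanishes at zero and has finite mean. We prove that the uncontrolled system converges, but that from the first systemic event onwards the limit does not solve the Stefan problem. Its cascades stop too early, according to an explicit jump rule, and a positive fraction of the defaults is never counted. If such an event precedes the horizon, the regularised optimal values stay strictly below the true value in the limit, for all small default penalties. If instead the uncontrolled loss is Lipschitz up to the horizon, the regularisation is accurate to order $h$, uniformly over all admissible bailout strategies.
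\end{abstract}

\section{Introduction}

In this paper, we study what becomes of systemic default events when the bailout problem of \cite{CRR} is regularised for numerical purposes. We begin by recalling the model and its regularisation. We then place our question in the literature and summarise the answer.

\subsection{Bailouts and the supercooled Stefan problem}

In the mean-field model of \cite{CRR}, the equity of a representative bank is $X=Z-\Lambda$, where
\begin{equation}\label{eq:model}
Z_t=X_{0-}+\int_0^t\beta_s\,ds+B_t,\qquad \Lambda_t=\alpha\,\pp(\tau\le t),\qquad \tau=\inf\{t\ge0:Z_t\le\Lambda_t\}.
\end{equation}
Here $B$ is a Brownian motion, $\alpha>0$ is the strength of contagion, and $\beta_t\in[0,\bmax]$ is the rate at which a central agent injects capital. We write $c=1/\alpha$ for the critical density. For every $\beta$ there is a minimal solution $\Lmin(\beta)$. Given a horizon $T$ and a default penalty $\gamma>0$, the value of the agent's problem is
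\begin{equation}\label{eq:value}
V(\gamma)=\inf_\beta\Big\{\E\int_0^T\beta_t\,dt+\gamma c\,\Lmin_{T-}(\beta)\Big\}.
\end{equation}

For $\beta=0$, \eqref{eq:model} is the probabilistic form of the supercooled Stefan problem, and we abbreviate $\Lmin=\Lmin(0)$. The function $\Lmin$ may jump, and its jumps are the systemic events. Let $u(t-,\cdot)$ be the density of $Z_t$ on $\{\tau\ge t\}$. A solution is called \emph{physical} if, for all $t$,
\begin{equation}\label{eq:physical}
\Lambda_t=\inf\Big\{y>\Lambda_{t-}:\int_{\Lambda_{t-}}^y\big(u(t-,z)-c\big)\,dz<0\Big\}.
\end{equation}

\subsection{The regularised problem}

A smooth solution satisfies $\dot\Lambda_t=\frac\alpha2\partial_xp(t,0)$, where $p$ is the density of the surviving equity values. Fix a smooth probability density $\phi$ on $\R$ with support in $[0,1]$, and set $\phi^h(x)=\phi(x/h)/h$. The computations in \cite[Section 3]{CRR} are carried out for the dynamics
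\begin{equation}\label{eq:soft}
dX_t=\Phi(X_t)\big((\beta_t-\dot\Lambda^{h,\kappa}_t)\,dt+dB_t\big),\qquad
\dot\Lambda^{h,\kappa}_t=-\frac\alpha2\,\E\big[(\phi^h)'(X_t)\big],
\end{equation}
with $X_0=X_{0-}$ and $\Lambda^{h,\kappa}_0=0$. The smooth cut-off $\Phi$ equals $0$ on $(-\infty,-\kappa h]$ and $1$ on $[0,\infty)$. Its purpose is to imitate absorption, and we show in Lemma \ref{lem:wellposed} that the limit $\kappa\to0$ is
\begin{equation}\label{eq:reg}
\dot\Lambda^h_t=-\frac\alpha2\,\E\big[(\phi^h)'(Z_t-\Lambda^h_t);\,t<\tau^h\big],\qquad \Lambda^h_0=0,\qquad
\tau^h=\inf\{t\ge0:Z_t\le\Lambda^h_t\}.
\end{equation}
This is the regularisation studied here. The loss it reports is $c\Lambda^h$. Accordingly, its value $V^h(\gamma)$ is defined by \eqref{eq:value} with $\Lambda^h_T(\beta)$ in place of $\Lmin_{T-}(\beta)$.

In the regularised system, a systemic event appears as a short and steep rise of the loss. We ask whether this rise has the right size as $h\to0$, and if not, which rule determines it.

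\subsection{Relation to the literature}

\subsubsection*{Approximation through blow-ups}

Physical solutions exist by \cite{CRS} and are unique by \cite{DNS} for the data considered here. Time-stepping and fully discrete schemes converge to them through blow-ups \cite{KRSS,CRR2}. Rates of convergence, under a condition on the density at the jumps, were recently obtained in \cite{BH}. Solutions of the singular problem also arise in the limit of kinetic undercooling \cite{BS}, of feedback smoothed in time \cite{HPRRS}, and, with controls, of killing at a finite intensity \cite{HJ}. All these approximations compute the feedback from the mass that has actually been removed, which \eqref{eq:reg} does not do. In \cite{CRR} the dependence on $h$ is examined numerically. We are not aware of a theoretical result on the limit $h\to0$.

\subsubsection*{Jump rules and regularity}

The jump rule that we find has a precedent in a different model. G\"otz and Zaltzman \cite{GZ} study vanishing kinetic undercooling in the two-phase Stefan problem. Under structural assumptions on the data, their interface jumps exactly across the interval on which the undercooling exceeds the latent heat. We refer to \cite{KE} for an asymptotic analysis of kinetic undercooling at blow-up.

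Several of our tools are adapted from work on the unregularised problem. The passage from a subcritical density to a H\"older continuous loss, and then to decay of the density at the boundary, follows \cite[Section 2]{DNS}. Sign changes are counted in \cite{DNS}, and \cite{Mun} uses such a count to show that singular times do not accumulate at positive times. Lemma \ref{lem:start} is a version of \cite[Proposition 1.2]{HLS}, and Lemma \ref{lem:linear}(d) adapts the comparison estimate of the same paper.

\subsection{Contributions and findings}

We find that the rise has the wrong size. In a physical cascade, the excess mass in the region where $u>c$ carries the cascade on into the region where $u<c$. The regularisation discards this excess, and \eqref{eq:physical} turns into
\begin{equation}\label{eq:truncated}
\Lambda_t=\inf\big\{y>\Lambda_{t-}:u(t-,y)-c<0\big\}.
\end{equation}
For the regularisation \eqref{eq:reg}, and under Assumption \ref{ass} on the initial density, our results are the following.
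\begin{itemize}
\item For $\beta=0$, $\Lambda^h$ converges to the unique function that solves the Stefan problem between finitely many jumps and jumps according to \eqref{eq:truncated}. The limit does not depend on $\phi$. After the first systemic event it stays a fixed distance below every solution of \eqref{eq:model} (Theorem \ref{thm:limit}).
\item If $\Lmin$ is Lipschitz on $[0,T]$, then $\Lambda^h(\beta)-\Lmin(\beta)=O(h)$ on $[0,T)$, uniformly over all admissible controls. Hence $V^h-V=O(h)$ (Theorem \ref{thm:consistent}).
\item If $\Lmin$ jumps before $T$, then $\limsup_{h\to0}V^h(\gamma)<V(\gamma)$ for all small $\gamma$. For any fixed $\gamma$, as $\alpha\to\infty$, the true value tends to $\gamma$, while the limiting regularised value is at most $o(1)$ (Theorem \ref{thm:gap}).
\end{itemize}
For the strong interaction parameters of \cite{CRR}, more than $90\%$ of the banks default in the uncontrolled Stefan problem (Section \ref{sec:example}), whereas the regularised computations there report about $60\%$. Those computations use $\kappa=1/10$. Our theorems cover \eqref{eq:soft} when $\kappa$ tends to zero sufficiently fast with $h$, and we do not prove them for fixed $\kappa$.

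\section{Convergence to a truncated solution}

In this section, we establish the basic properties of \eqref{eq:reg} and identify its limit in the absence of control.

\subsection{The model setup}

The following is assumed throughout.

\begin{assumption}\label{ass}
The random variable $X_{0-}$ has finite mean. Its density $f$ is Lipschitz on $\R$, vanishes on $(-\infty,0]$, and changes monotonicity finitely many times.
\end{assumption}

Thus $f$ is bounded and $f'\in L^1\cap L^\infty$. We write $F$ for the distribution function. An \emph{admissible control} is a progressively measurable process with values in $[0,\bmax]$ that vanishes after $T$. It may be defined on any filtered space carrying an $(\mathcal F_t)$-Brownian motion $B$ and an $\mathcal F_0$-measurable $X_{0-}$. Constants denoted by $C$ may change from line to line, and do not depend on $h$ or $\beta$. Further dependencies are shown by a subscript.

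For a right-continuous barrier $\ell$, put
\[
\tau(\ell)=\inf\{t\ge0:Z_t\le\ell_t\},\qquad \Gamma[\ell]_t=\pp(\tau(\ell)\le t).
\]
The operator $\Gamma$ is increasing in $\ell$ and decreasing in $\beta$, and \eqref{eq:model} reads $\Lambda=\alpha\Gamma[\Lambda]$. We use four known results.
\begin{enumerate}[(K1)]
\item The iterates of $\alpha\Gamma$, started from $0$, converge to $\Lmin(\beta)$ at its continuity points \cite[Theorem 2.1]{CRR}.
\item Let $\Lambda^n$ solve \eqref{eq:model} with controls $\beta^n$. Along a subsequence, $\beta^n$ converges in law, for the weak $L^2$ topology, to an admissible control $\beta$, and $\Lambda^n$ converges at continuity points to a solution with control $\beta$ \cite[Theorem 2.2]{CRR}.
\item For $\beta=0$ and any initial law on $[0,\infty)$ with finite mean, the minimal solution is physical \cite[Theorem 6.5]{CRS}.
\item For $\beta=0$ and any bounded initial density that changes monotonicity finitely often on compacts, the physical solution is unique \cite[Theorem 1.4]{DNS}.
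\end{enumerate}

Now let $\beta=0$, and let $\ell$ be continuous or non-decreasing. Then
\begin{equation}\label{eq:Gamma}
\Gamma[\ell]_t=\E\Big[F\Big(\sup_{s\le t}(\ell_s-B_s)\Big)\Big].
\end{equation}
By time reversal, the density of $Z_t$ on $\{t<\tau(\ell)\}$ is
\begin{equation}\label{eq:density}
u^\ell(t,y)=\E\big[f(y+B_t);\ y+B_{t-s}>\ell_s\text{ for all }s\in[0,t]\big]\le\|f\|_\infty .
\end{equation}
The strong Markov property gives
\begin{equation}\label{eq:sub}
u^\ell(t,y)\le\E\big[u^\ell(t-\sigma,y+B_\sigma)\big]\qquad\text{for stopping times }\sigma\le t.
\end{equation}
It also shows that $u^\ell$ solves the heat equation in the open set $\{t>0,\ y>\ell_t\}$, where it is therefore smooth, and analytic in $y$.

For non-decreasing $\ell$ and $t>0$, the function $u^\ell(t-,\cdot)$ is the density at time $t$ for the barrier $\ell\wedge\ell_{t-}$. It is analytic above $\ell_{t-}$ and agrees with $u^\ell(t,\cdot)$ above $\ell_t$. With the conventions $\ell_{0-}=0$ and $u^\ell(0-,\cdot)=f$, we have
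\begin{equation}\label{eq:partial}
\Gamma[\ell\wedge y]_t=\Gamma[\ell]_{t-}+\int_{\ell_{t-}}^yu^\ell(t-,z)\,dz,\qquad \ell_{t-}\le y\le\ell_t .
\end{equation}

\subsection{Well-posedness and the balance of mass}

\begin{lemma}\label{lem:wellposed}
For every $h>0$ and every admissible $\beta$, equation \eqref{eq:reg} has a unique solution, which is continuously differentiable. Moreover,
\[
\sup_\beta\ \sup_{t\le T}\big|\Lambda^{h,\kappa}_t(\beta)-\Lambda^h_t(\beta)\big|\le C_h\sqrt\kappa .
\]
\end{lemma}

\begin{proof}
See Section \ref{app:wellposed}.
\end{proof}

On $[0,T]$, our convergence results therefore hold for \eqref{eq:soft} as well, provided that $C_h\sqrt\kappa\le h$.

We denote the speed of the barrier, the actual proportion of defaults and the average density in the layer by
\[
v^h_t=\dot\Lambda^h_t,\qquad D^h_t=\pp(\tau^h\le t),\qquad \theta^h_t=\E\big[\phi^h(Z_t-\Lambda^h_t);\,t<\tau^h\big].
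\]
The next lemma compares $D^h$ with the reported loss $c\Lambda^h$. The term $\theta^hv^h$ is the mass that the motion of the barrier sweeps through the layer, and \eqref{eq:reg} does not count it.

\begin{lemma}\label{lem:balance}
For $0\le s\le t\le T$,
\[
\Big|D^h_t-D^h_s-\int_s^t(c+\theta^h_r)\,v^h_r\,dr\Big|\le Ch+\bmax\int_s^t\theta^h_r\,dr .
\]
If $\beta=0$, the left-hand side is at most $\|f\|_\infty h$ for all $0\le s\le t<\infty$.
\end{lemma}

\begin{proof}
Let $X=Z-\Lambda^h$, $\Psi(x)=\int_0^x\phi^h$ and $m_t=1-\E[\Psi(X_{t\wedge\tau^h})]$. By It\^o's formula and \eqref{eq:reg},
\[
\dot m_t=(c+\theta^h_t)\,v^h_t-\E\big[\beta_t\phi^h(X_t);\,t<\tau^h\big].
\]
Furthermore, $0\le m_t-D^h_t\le\pp(X_t\le h,\ t<\tau^h)$. The density of $X_t$ on $\{t<\tau^h\}$ is bounded by Lemma \ref{lem:linear}(a), and it is at most $\|f\|_\infty$ if $\beta=0$.
\end{proof}

\subsection{Truncated solutions}

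For the rest of this section $\beta=0$. The \emph{defect} of a barrier $\Lambda$ is $\cE=\Gamma[\Lambda]-c\Lambda$. It is the proportion of banks that have defaulted without being counted, and it vanishes identically if and only if $\Lambda$ solves \eqref{eq:model}.

\begin{definition}\label{def:truncated}
A \emph{truncated solution} is a non-decreasing, right-continuous function $\Lambda$ on $[0,\infty)$, with $\Lambda_0=0$ and finitely many jumps, such that
\begin{enumerate}[(i)]
\item its defect is constant on every interval that contains no jump time;
\item at every jump time, \eqref{eq:truncated} holds with $u=u^\Lambda$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:limit}
Let $\beta=0$. There is exactly one truncated solution $\Ltr$, and $\Lambda^h_t\to\Ltr_t$ as $h\to0$ at every continuity point $t$ of $\Ltr$.

Let $t_1\in(0,\infty]$ be the first jump time of $\Lmin$. Then $\Ltr=\Lmin$ on $[0,t_1)$. If $t_1<\infty$, then
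\[
\cE_*:=\int_{\Ltr_{t_1-}}^{\Ltr_{t_1}}\big(u^{\Ltr}(t_1-,y)-c\big)\,dy>0
\]
and
\begin{equation}\label{eq:gap}
c\Ltr_t\le c\Lmin_{t-}-\cE_*\qquad\text{for all }t>t_1 .
\end{equation}
\end{theorem}

\begin{remark}
The following heuristic is not used in the proof. A barrier moving at a large speed $v$ into a density $\bar u$ has the profile $\bar u(1-e^{-2vx})$ in front of it. Inserting this into \eqref{eq:reg} gives $\bar u\int\phi(x)e^{-2vhx}\,dx=c$, which has a positive root $v$ exactly when $\bar u>c$.
\end{remark}

We first record that a continuous evolution with constant defect cannot start from a supercritical state.

\begin{lemma}\label{lem:start}
Let $\Lambda$ be non-decreasing and right-continuous, with $\Lambda_0=0$. Suppose that on some interval $[s,s')$ it is continuous and has constant defect. Then there are $y>\Lambda_s$ arbitrarily close to $\Lambda_s$ with $\int_{\Lambda_s}^y(u^\Lambda(s,z)-c)\,dz<0$.
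\end{lemma}

\begin{proof}
Write $\tau=\tau(\Lambda)$. The function $\Gamma[\Lambda]$ is strictly increasing, and hence so is $\Lambda$ on $[s,s')$. Take $t>s$ close to $s$ and let $a=\Lambda_t$. On $\{s<\tau\le t\}$, the variable $Z_\tau=\Lambda_\tau$ has density $c$ on $(\Lambda_s,a)$. On $\{\tau>t\}$ we have $Z_t>a$. Optional stopping and Jensen's inequality give
\begin{align*}
\int_{\Lambda_s}^a\int_{\Lambda_s}^yu^\Lambda(s,z)\,dz\,dy&=\E\big[(a-Z_s)^+;\,s<\tau\big]\\
&<\E\big[(a-Z_{t\wedge\tau})^+;\,s<\tau\big]=\int_{\Lambda_s}^a\int_{\Lambda_s}^yc\,dz\,dy .
\end{align*}
The inequality is strict because, with positive probability, $Z_s>a$ and $s<\tau<t$. Letting $t\downarrow s$ yields the claim.
\end{proof}

\subsection{Identification of the limit}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Write $u^h=u^{\Lambda^h}$. Steps 1 to 4 show that every limit point is a truncated solution.

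\step{1} We show that $\Lambda^h$ is non-decreasing up to an error of order $h$. Define $w^h$ by \eqref{eq:density}, with $\ell=\Lambda^h$ and with $|f'|$ in place of $f$. The event in \eqref{eq:density} increases with $y$, so
\[
u^h(t,y')-u^h(t,y)\ge-\int_y^{y'}w^h(t,z)\,dz,\qquad y<y'.
\]
Integration by parts in \eqref{eq:reg} now gives
\begin{equation}\label{eq:vminus}
v^h_t\ge-\frac\alpha2\int\phi^h(x)\,w^h(t,\Lambda^h_t+x)\,dx\ge-\frac\alpha2\|f'\|_\infty .
\end{equation}
For $x>0$, the process $x+B-\Lambda^h$ therefore has drift at most $\frac\alpha2\|f'\|_\infty$. Let $O$ be the expected time it spends in $(0,h]$, up to a given finite time and before hitting $0$. It\^o's formula for the function $x\mapsto\int_0^x(h-z)^+dz$ yields $(1-\alpha\|f'\|_\infty h)\,O\le h^2$. Hence $O\le2h^2$ for small $h$. Since $w^h$ is the density of the absorbed process with initial measure $|f'(x)|\,dx$, the first inequality in \eqref{eq:vminus} implies
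\[
\int_0^\infty(v^h_t)^-\,dt\le\alpha\|\phi\|_\infty\|f'\|_{L^1}\,h .
\]
By Lemma \ref{lem:balance} it follows that, uniformly in $s\le t$,
\begin{equation}\label{eq:balance}
D^h_t-D^h_s=c(\Lambda^h_t-\Lambda^h_s)+\int_s^t\theta^h_r\,(v^h_r)^+\,dr+O(h).
\end{equation}
In particular $\int_0^\infty|v^h_t|\,dt\le\alpha+Ch$.

By Helly's theorem, every sequence $h\to0$ has a subsequence along which $\Lambda^h$ converges to a non-decreasing, right-continuous $\Lambda$ at all continuity points $t>0$. We fix such a subsequence, and write $u=u^\Lambda$ and $\cE$ for the defect of $\Lambda$. At these points the supremum in \eqref{eq:Gamma} converges for every Brownian path, so $D^h_t\to\Gamma[\Lambda]_t$.

\step{2} We show that $u(t-,\cdot)\ge c$ on $(\Lambda_{t-},\Lambda_t)$ for every jump time $t\ge0$. For $y$ in this interval, let $t^h(y)$ be the first time at which $\Lambda^h=y$. Then $t^h(y)\to t$, and for every path
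\[
\sup_{s\le t^h(y)}(\Lambda^h_s-B_s)\longrightarrow\sup_{s\le t}(\Lambda_s\wedge y-B_s).
\]
Hence $D^h_{t^h(y)}\to\Gamma[\Lambda\wedge y]_t$. Apply \eqref{eq:balance} between $t^h(y)$ and $t^h(y')$, where $y<y'$, and drop the non-negative integral. By \eqref{eq:partial} we obtain $\int_y^{y'}u(t-,z)\,dz\ge c(y'-y)$, which proves the claim. Since $f$ is continuous and $f(0)=0$, it also follows that $\Lambda_0=0$.

\step{3} We show that no defect is created while the density near the barrier is subcritical. Let $U$ be the open set of times $t>0$ that have a neighbourhood on which $\Lambda$ is continuous and $\cE$ is constant. Suppose that $0<s_0<s_1$, that $\Lambda$ is continuous at $s_0$, that $y_0>\Lambda_{s_1}$, and that
\begin{equation}\label{eq:box}
\sup_{y\le y_0}u(s_0,y)<c,\qquad \max_{s_0\le s\le s_1}u(s,y_0)<c .
\end{equation}
We claim that $(s_0,s_1)\subset U$.

Let $(t^h,y^h)\to(t,y)$, where $t>0$ and either $\Lambda$ is continuous at $t$ or $y>\Lambda_t$. A path that satisfies the constraint in \eqref{eq:density} for $(\Lambda^h,t^h,y^h)$ infinitely often satisfies it for $(\Lambda,t,y)$ with weak inequalities. Therefore $\limsup u^h(t^h,y^h)\le u(t,y+)$. It follows that there is $c'<c$ such that, for small $h$, we have $u^h\le c'$ on the two sets appearing in \eqref{eq:box}. By \eqref{eq:sub}, $u^h\le c'$ on all of $[s_0,s_1]\times(-\infty,y_0]$. Moreover, $\Lambda^h<y_0$ on $[0,s_1]$ for small $h$.

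For $s_0\le s<t\le s_1$, put $d=\max_{[s,t]}\Lambda^h-\Lambda^h_s$. A bank that defaults in $(s,t]$ satisfies $Z_s\le\Lambda^h_s+d+\max_{r\in[s,t]}(B_s-B_r)$. Together with Step 1, this gives
\[
cd-Ch\le D^h_t-D^h_s\le c'd+\|f\|_\infty\sqrt{t-s}.
\]
Thus $d\le H(\sqrt{t-s}+h)$ with $H$ independent of $h$, and $\Lambda$ is continuous on $(s_0,s_1)$. By \eqref{eq:density},
\[
\theta^h_t\le\|f\|_\infty\,\pp\big(B_r>-H\sqrt r-(H+1)h\text{ for all }r\le t-s_0\big).
\]
By the law of the iterated logarithm, this tends to $0$ locally uniformly in $t\in(s_0,s_1)$. Passing to the limit in \eqref{eq:balance} shows that $\cE$ is constant on $(s_0,s_1)$, as claimed.

It follows that $U$ is dense. Indeed, $\Lambda$ has a finite derivative at almost every $s_0$. At such a time $u(s_0,\Lambda_{s_0}+)=0$, by \eqref{eq:density} and the law of the iterated logarithm. Then \eqref{eq:box} holds if we choose first $y_0$ close to $\Lambda_{s_0}$ and then $s_1$ close to $s_0$.

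\step{4} We show that $(0,\infty)\setminus U$ is finite. Let $N(t)$ be the number of sign changes of $u(t,\cdot)-c$ on $\R$, zeros being ignored. By Assumption \ref{ass}, $N(0)<\infty$.

The function $N$ is non-increasing. To see this, let $s<t$, and impose the barrier in $(s,t]$ only at the points of a finite partition containing $t$. The resulting density at time $t$ arises from $u(s,\cdot)$ by alternately convolving with a Gaussian kernel and setting the function to zero on a left half-line. Convolution does not increase the number of crossings of the level $c$, because the Gaussian kernel is variation diminishing \cite{Kar}. Nor does the second operation, because the function is already below $c$ near $-\infty$. Along nested partitions with vanishing mesh, these densities decrease to a limit that vanishes for $y\le\Lambda_t$ and lies between $u(t,y)$ and $u(t,y+)$. The limit is thus $u(t,\cdot)$. The number of sign changes is lower semicontinuous under pointwise convergence, so $N(t)\le N(s)$.

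Now let $t>0$ be the left endpoint of a component of $U$, and let $n=N(t)$. By right-continuity, Lemma \ref{lem:start} applies at time $t$. Hence $u(t,y)<c$ at points $y>\Lambda_t$ arbitrarily close to $\Lambda_t$. We can therefore choose $\Lambda_t<y_0<\dots<y_n$ at which $u(t,\cdot)-c$ has alternating signs, the first one negative. For all $s$ in a neighbourhood of $t$ we have $y_0>\Lambda_s$, and $u(s,\cdot)-c$ has the same signs at these points.

Take $s<t$ in this neighbourhood, and suppose that $u(s,\cdot)\le c$ on $(-\infty,y_0]$. Let $s_0\in(s,t)$ be a continuity point of $\Lambda$. Apply \eqref{eq:sub} at $(s_0,y)$, stopping when $y+B$ reaches $y_0$, or after time $s_0-s$ if that is earlier. The probability of reaching $y_0$ is bounded below for $y\in[0,y_0]$, and $u(s_0,y)=0$ for $y\le0$. Hence $\sup_{y\le y_0}u(s_0,y)<c$. Step 3 then gives $t\in U$, a contradiction.

So $u(s,y)>c$ for some $y<y_0$, and $N(s)\ge N(t)+2$ for all $s<t$. There are at most $N(0)/2$ such times $t$. The dense open set $U$ thus has finitely many components, and its complement is finite.

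Consequently $\Lambda$ has finitely many jumps. By \eqref{eq:Gamma}, $\cE$ is continuous wherever $\Lambda$ is, which gives Definition \ref{def:truncated}(i). Property (ii) follows from Step 2 and from Lemma \ref{lem:start}, applied at the jump time.

\step{5} We prove uniqueness, and with it the convergence of the whole family. Let $\Lambda$ be any truncated solution. Let $s$ be $0$ or a jump time, and let $s'\le\infty$ be the next jump time. Put $g=u^\Lambda(s,\Lambda_s+\cdot)$ and $m=\int g>0$. The density $g/m$ is bounded and has finite mean. It changes monotonicity finitely often on compacts, since for $s>0$ it extends analytically to a neighbourhood of $[0,\infty)$. By (K3) and (K4), the problem with initial density $g/m$ and parameter $\alpha m$ has a unique physical solution $\Lambda'$.

By (i), the function $\Lambda_{s+\cdot}-\Lambda_s$ solves this problem on $[0,s'-s)$. By Lemma \ref{lem:start} it satisfies the physical jump condition there. If $s'<\infty$, then (K3) and the Markov property allow us to continue it from its left limit to a physical solution on $[0,\infty)$. Hence it equals $\Lambda'$ on $[0,s'-s)$. If $s'<\infty$, comparing \eqref{eq:physical} with \eqref{eq:truncated} shows that $\Lambda'$ jumps at $s'-s$ by at least $\Lambda_{s'}-\Lambda_{s'-}$. In either case $s'-s$ is the first jump time of $\Lambda'$.

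Thus $\Lambda|_{[0,s]}$ determines $s'$ and, by (ii), the function $\Lambda$ up to and including time $s'$. Uniqueness follows by induction. For $s=0$ we have $\Lambda'=\Lmin$. So the first jump time of $\Ltr$ is $t_1$, we have $\Ltr=\Lmin$ on $[0,t_1)$, and $\Ltr_{t_1}\le\Lmin_{t_1}$ if $t_1<\infty$.

\step{6} We prove \eqref{eq:gap}. By \eqref{eq:partial} and (ii), the defect of $\Ltr$ is non-decreasing and equals $\cE_*$ at $t_1$. The function $u^{\Ltr}(t_1-,\cdot)$ is analytic and integrable on a half-line, so it cannot equal $c$ on an interval. Hence $\cE_*>0$, and
\[
c\Ltr_{t_1}+\cE_*=\Gamma[\Ltr]_{t_1}\le\Gamma[\Lmin]_{t_1}=c\Lmin_{t_1}.
\]
By right-continuity, $t:=\inf\{s>t_1:\Ltr_s\ge\Lmin_{s-}\}$ is larger than $t_1$. If $t$ were finite, then $y=\Lmin_{t-}$ would lie in $[\Ltr_{t-},\Ltr_t]$, and \eqref{eq:partial} would give the contradiction
\[
cy+\cE_*\le\Gamma[\Ltr\wedge y]_t\le\Gamma[\Lmin\wedge y]_t=cy .
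\]
Therefore, for every $t>t_1$, we have $\Ltr\le\Lmin\wedge\Lmin_{t-}$ on $[0,t]$. This yields $c\Ltr_t+\cE_*\le\Gamma[\Ltr]_t\le c\Lmin_{t-}$.
\end{proof}

\section{The value of the regularised control problem}

We now return to the central agent. Both results of this section have hypotheses on the uncontrolled system or its parameters only.

\subsection{Convergence in the absence of blow-ups}

\begin{theorem}\label{thm:consistent}
Suppose that $\Lmin$ is Lipschitz on $[0,T]$, or that $\sup_{x>0}F(x)/x<c$. Then there are $C,h_0>0$ such that, for all $h\le h_0$ and all admissible $\beta$,
\[
\sup_{t\le T}|\dot\Lambda^h_t(\beta)|\le C,\qquad \sup_{t<T}\big|\Lambda^h_t(\beta)-\Lmin_t(\beta)\big|\le Ch .
\]
In particular, $|V^h(\gamma)-V(\gamma)|\le c\,C\gamma h$ for every $\gamma>0$.
\end{theorem}

\begin{proof}
See Section \ref{app:consistent}.
\end{proof}

\begin{remark}
A bailout can concentrate the equity values and raise their density above $c$, so the proof works with distribution functions. Letting $h\to0$ shows that every $\Lmin(\beta)$ is $C$-Lipschitz on $[0,T)$. Under the hypotheses of the theorem, no admissible strategy can therefore cause a systemic event before $T$.
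\end{remark}

\subsection{Failure of convergence in the presence of a systemic event}

\begin{theorem}\label{thm:gap}
\begin{enumerate}[(a)]
\item If $\Lmin$ jumps before $T$, then there is $\gamma_0>0$ such that
\[
\limsup_{h\to0}V^h(\gamma)\le V(\gamma)-\tfrac12\gamma\cE_*,\qquad 0<\gamma\le\gamma_0 .
\]
\item Fix $f$, $T$, $\bmax$ and $\gamma>0$. Then
\[
\lim_{\alpha\to\infty}V(\gamma)=\gamma,\qquad \limsup_{\alpha\to\infty}\ \limsup_{h\to0}V^h(\gamma)\le0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we use $V^h(\gamma)\le\gamma c\Lambda^h_T(0)$.

(a) The function $\Lambda^h(0)$ is non-decreasing up to $O(h)$, so Theorem \ref{thm:limit} gives
\[
\limsup_{h\to0}c\Lambda^h_T(0)\le c\Ltr_T\le c\Lmin_{T-}-\cE_* .
\]
It remains to show that $\liminf_{\gamma\to0}V(\gamma)/\gamma\ge c\Lmin_{T-}$. Let $\gamma_n\to0$ realise the limit inferior, and let $\beta^n$ be optimal for $\gamma_n$ up to an error $\gamma_n^2$. As $V(\gamma_n)\le\gamma_n$, we have $\E\int_0^T\beta^n_t\,dt\to0$. By (K2), a subsequence of $\Lmin(\beta^n)$ converges at continuity points to a solution $\Lambda$ of the uncontrolled problem. Along this subsequence,
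\[
\lim_nV(\gamma_n)/\gamma_n\ge\liminf_nc\Lmin_{T-}(\beta^n)\ge c\Lambda_{T-}\ge c\Lmin_{T-}.
\]

(b) Let $Y=X_{0-}+\bmax T+B_{T/2}$ and $q=\pp(Y\le0)>0$. For every $\beta$ we have $Z_{T/2}\le Y$. Hence $\Lmin_{T/2}(\beta)\ge\alpha q$, and in turn $c\Lmin_{T/2}(\beta)\ge\pp(Y\le\alpha q)$. This tends to $1$, so $V(\gamma)\to\gamma$.

Now let $\beta=0$. If $\Lambda^h_T>\sqrt\alpha$, apply \eqref{eq:balance} from the last time before $T$ at which $\Lambda^h=\sqrt\alpha$. All later defaults up to time $T$ occur at a level of at least $\sqrt\alpha$. In any case, therefore,
\[
\limsup_{h\to0}c\Lambda^h_T\le\alpha^{-1/2}+\pp\Big(X_{0-}+\max_{t\le T}B_t\ge\sqrt\alpha\Big),
\]
and the right-hand side tends to $0$ as $\alpha\to\infty$.
\end{proof}

\subsection{The gamma initial density}\label{sec:example}

The experiments in \cite{CRR} use $f(x)=9xe^{-3x}$, $T=0.02$ and $\alpha\in\{0.5,1,1.5\}$. Assumption \ref{ass} holds, and $\sup_xF(x)/x\approx0.895$. Theorem \ref{thm:consistent} therefore applies for $\alpha=0.5$ and $\alpha=1$. This agrees with the first order behaviour in $h$ observed there for $\alpha=0.5$.

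Let $\alpha=1.5$ and $\beta=0$. A bank with $Z_T<\Lambda_{T-}$ has defaulted before $T$. Every solution of \eqref{eq:model} thus satisfies $Q(\Lambda_{T-})\le0$, where $Q(y)=\pp(Z_T\le y)-2y/3$. With $\mathcal N$ the standard normal distribution function and $d=(y-3T)/\sqrt T$,
\[
\pp(Z_T\le y)=\mathcal N\big(y/\sqrt T\big)-e^{9T/2-3y}\Big((1+3y-9T)\,\mathcal N(d)+3\sqrt T\,\mathcal N'(d)\Big).
\]
The density of $Z_T$ is log-concave, so $Q$ has at most one local minimum. Evaluating the formula locates it at $y\approx0.135$, with value approximately $0.005$, and gives $Q(1.35)\approx0.007$. So $Q>0$ on $[0,1.35]$, and
\[
c\Lmin_{T-}>0.9 .
\]

Suppose that $\Lmin$ were continuous on $[0,T)$. Then $Z_{T\wedge\tau}$ would be non-negative, with density $2/3$ on $[0,a]$ for $a=1.35$. Optional stopping would give $a-2/3\le\E[(a-Z_{T\wedge\tau})^+]=a^2/3$, which is false. Hence $t_1<T$, and Theorem \ref{thm:gap}(a) applies.

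On its finest mesh, \cite[Table 1]{CRR} lists losses between $0.56$ and $0.67$ for this value of $\alpha$. The density $f$ falls to the critical level $2/3$ at $x\approx0.79$. One would thus expect a truncated cascade to end near a loss of $0.53$, and to be followed by continuous growth. The tabulated values are consistent with this, but the comparison is not a proof that Theorem \ref{thm:limit} holds for $\kappa=1/10$.

\begin{remark}
Besides the case of fixed $\kappa$, we leave two questions open. We do not identify the limit of $V^h$ when $\Lmin$ jumps before $T$. Nor do we decide whether $V^h\to V$ when $\Lmin$ is continuous on $[0,T)$ but not Lipschitz on $[0,T]$.
\end{remark}

\appendix

\section{Proofs}

\subsection{Estimates for Lipschitz barriers}

Let $\varphi_t$ be the centred Gaussian density with variance $t$. We write $k_t(x,y)=\varphi_t(x-y)-\varphi_t(x+y)$ for the Dirichlet heat kernel of $(0,\infty)$.

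\begin{lemma}\label{lem:linear}
Let $\beta$ be admissible, let $R\ge\bmax$, and let $\ell$ be $R$-Lipschitz with $\ell_0=0$. Then $Z_t-\ell_t$ has a density $p(t,\cdot)$ on $\{t<\tau(\ell)\}$. With $M(t)=\operatorname{ess\,sup}_{x>0}p(t,x)/x$, the following hold on $[0,T]$.
\begin{enumerate}[(a)]
\item $p\le C_0$, where $C_0$ depends only on $f$, $\bmax$ and $T$.
\item $M\le C_R$. Moreover, with an absolute constant $C_1$ and for $s<t$,
\[
M(t)\le\sup_{y>0}\frac1y\int_0^\infty k_{t-s}(x,y)\,p(s,x)\,dx+C_1R\sqrt{t-s}\,\sup_{[s,t]}M .
\]
\item $\Gamma[\ell]$ is $C_R$-Lipschitz.
\item If $\ell'$ is right-continuous and $t\mapsto\ell'_t+Rt$ is non-decreasing, then
\[
\pp\big(\tau(\ell)\le t<\tau(\ell')\big)\le C_R\int_0^t\frac{(\ell_s-\ell'_s)^+}{\sqrt{t-s}}\,ds .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu_t$ be the law of $X_t=Z_t-\ell_t$ on $\{t<\tau(\ell)\}$. The drift of $X$ is bounded by $2R$. Apply It\^o's formula to $\int k_{t-r}(X_r,y)\psi(y)\,dy$, for test functions $\psi\ge0$ on $(0,\infty)$. This shows that $\mu_t$ has a density, and that
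\begin{equation}\label{eq:duhamel}
p(t,y)\le\int k_{t-s}(x,y)\,\mu_s(dx)+2R\int_s^t\!\!\int|\partial_xk_{t-r}(x,y)|\,\mu_r(dx)\,dr .
\end{equation}
With an absolute constant $C$,
\[
\int_0^\infty xk_t(x,y)\,dx=y,\qquad\int_0^\infty|\partial_xk_t(x,y)|\,dy\le\frac C{\sqrt t},\qquad\int_0^\infty x|\partial_xk_t(x,y)|\,dx\le\frac{Cy}{\sqrt t}.
\]
For the last bound, use $|\partial_xk_t(x,y)|\le\int_{-y}^y|\varphi_t''(x+z)|\,dz$ if $y\le\sqrt t$, and estimate the two Gaussians separately otherwise.

Iterate \eqref{eq:duhamel} with $s=0$, and put $a_n=(CR\sqrt T)^n/(n/2)!$. After $n$ iterations the remainder has total mass at most $a_n$, which tends to $0$. Since $f(x)\le\|f'\|_\infty x$, the $n$-th term of the series is at most $a_n\|f'\|_\infty y$. Hence $M\le C_R$, and the rest of (b) follows from \eqref{eq:duhamel}. The same iteration for the unabsorbed process $Z$, with kernel $\varphi_t(x-y)$ and drift bound $\bmax$, proves (a).

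For (c), let $\xi=\max_{r\in[s,t]}(B_s-B_r)$. A default in $(s,t]$ requires $X_s\le R(t-s)+\xi$. By (b), its probability is at most $C_R\,\E[(R(t-s)+\xi)^2]\le C_R(t-s)$.

For (d), suppose that $\tau(\ell)=s\le t<\tau(\ell')$. Then $Z_s=\ell_s$ and $d=\ell_s-\ell'_s>0$. Moreover, $d+2Rr+B_{s+r}-B_s>0$ for all $r\le t-s$. By the strong Markov property and the law of the minimum of a Brownian motion with drift, this has conditional probability at most $d/\sqrt{t-s}+4Rd$. It remains to integrate over the law of $\tau(\ell)$ and to use (c).
\end{proof}

\subsection{Proof of Lemma \ref{lem:wellposed}}\label{app:wellposed}

\begin{proof}
Let $R=\max(\bmax,\frac\alpha2\|(\phi^h)'\|_\infty)$. For an $R$-Lipschitz $\ell$ with $\ell_0=0$, put
\[
\mathcal V[\ell]_t=-\frac\alpha2\,\E\big[(\phi^h)'(Z_t-\ell_t);\,t<\tau(\ell)\big].
\]
This function is bounded by $R$, and it is continuous because $(\phi^h)'(0)=0$. Lemma \ref{lem:linear}(d), applied in both directions, gives
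\begin{equation}\label{eq:lip}
\big|\mathcal V[\ell]_t-\mathcal V[\ell']_t\big|\le C_h\sup_{s\le t}|\ell_s-\ell'_s| .
\end{equation}
Picard iteration yields a unique solution of $\dot\Lambda^h=\mathcal V[\Lambda^h]$ on every bounded interval.

Equation \eqref{eq:soft} has bounded Lipschitz coefficients and is therefore well posed. Its solution satisfies $X\ge-\kappa h$, and $\Lambda^{h,\kappa}$ is $R$-Lipschitz. Up to time $\tau=\tau(\Lambda^{h,\kappa})$ we have $X=Z-\Lambda^{h,\kappa}$. By Girsanov's theorem, $X$ is a martingale on $[0,T]$ under a measure $\mathbb Q$ with $\|d\pp/d\mathbb Q\|_{L^2(\mathbb Q)}\le C_h$. Hence
\[
\E^{\mathbb Q}[X_t^+;\,\tau\le t]\le\E^{\mathbb Q}[X_t+\kappa h;\,\tau\le t]\le\kappa h .
\]
Since $|(\phi^h)'(x)|^2\le C_hx^+$, the Cauchy--Schwarz inequality gives
\[
\big|\dot\Lambda^{h,\kappa}_t-\mathcal V[\Lambda^{h,\kappa}]_t\big|\le\frac\alpha2\,\E\big[|(\phi^h)'(X_t)|;\,\tau\le t\big]\le C_h\sqrt\kappa .
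\]
We conclude by \eqref{eq:lip} and Gronwall's inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:consistent}}\label{app:consistent}

\begin{proof}
Fix $\beta$. Let $p$ and $M$ be as in Lemma \ref{lem:linear} for $\ell=\Lambda^h$, and let $G(t,x)=\int_0^xp(t,z)\,dz$. By \eqref{eq:reg},
\begin{equation}\label{eq:vM}
|v^h_t|\le C_2M(t),\qquad C_2=\frac\alpha2\int x|\phi'(x)|\,dx .
\end{equation}
Let $R>\max(\bmax,C_2\|f'\|_\infty)$, to be fixed at the end. Let $t^*>0$ be the first time at which $|v^h|=R$, or $T$ if that is earlier. We work on $[0,t^*]$, where Lemma \ref{lem:linear} applies with this $R$, and we take $h$ small depending on $R$. Constants without the subscript $R$ do not depend on $R$. Step 1 proves the error bound up to $t^*$, and the remaining steps show that $t^*=T$.

\step{1} Lemma \ref{lem:linear}(b) gives $\theta^h\le C_Rh$. By Lemma \ref{lem:balance} and Lemma \ref{lem:linear}(c), there is thus $A=A_R$ with
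\begin{equation}\label{eq:almost}
|\Lambda^h_t-\alpha D^h_t|\le A\min(t,h).
\end{equation}
For $\delta_t=(\Lambda^h_t-\Lmin_t(\beta))^+$, Lemma \ref{lem:linear}(d) gives
\[
\delta_t\le Ah+\alpha\pp\big(\tau^h\le t<\tau(\Lmin(\beta))\big)\le Ah+C_R\int_0^t\frac{\delta_s}{\sqrt{t-s}}\,ds .
\]
By the singular Gronwall inequality, both $\delta_t$ and the probability in this display are at most $C_Rh$. By (K1), $\Lmin(\beta)\le\Lmin$. Hence the default time $\tau^0$ of the uncontrolled system, driven by the same $X_{0-}$ and $B$, is at most $\tau(\Lmin(\beta))$. We obtain
\begin{equation}\label{eq:uncontrolled}
\Lambda^h_t\le\Lmin_t+C_Rh,\qquad\pp(\tau^h\le t<\tau^0)\le C_Rh .
\end{equation}

For the opposite bound, let $\psi_t=2A\min(t,h)e^{\lambda t}$. For fixed $\lambda$ and small $h$, this function is $3A$-Lipschitz. Lemma \ref{lem:linear}(d), with $R+3A$ in place of $R$, and \eqref{eq:almost} give
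\[
\alpha\Gamma[\Lambda^h+\psi]_t\le\alpha D^h_t+C_R\lambda^{-1/2}\psi_t\le\Lambda^h_t+\psi_t,
\]
provided that $\lambda$ is chosen large depending on $R$. Since $\Lambda^h+\psi\ge0$, all iterates in (K1) stay below $\Lambda^h+\psi$. Altogether, $|\Lambda^h-\Lmin(\beta)|\le C_Rh$ on $[0,t^*)$.

\step{2} We show that there are $\eta,x_0>0$, independent of $R$, such that
\begin{equation}\label{eq:subcritical}
G(t,x)\le(c-\eta)x+C_Rh,\qquad 0\le x\le x_0/2 .
\end{equation}
The function $S(s,y)=\pp(Z_s>y,\ s<\tau^h)$ is continuous. Let $\zeta\ge0$ be a test function supported in $\{s>0,\ y>\Lambda^h_s\}$. It\^o's formula for $\int_{-\infty}^{Z_s}\zeta(s,y)\,dy$ gives
\[
\iint S\,\big(\partial_s\zeta+\tfrac12\partial_{yy}\zeta\big)\,dy\,ds=-\E\int_0^{\tau^h}\beta_s\,\zeta(s,Z_s)\,ds\le0 .
\]
So $S$ is a supersolution of the heat equation above the barrier. For fixed $t$, the same is true of
\[
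W(s,y)=S(s,y)-1+cy-\eta\,(y-\Lambda^h_t),\qquad s\le t .
\]
On the barrier, $W=c\Lambda^h_s-D^h_s+\eta(\Lambda^h_t-\Lambda^h_s)\ge-C_Rh$, by \eqref{eq:almost} and the monotonicity of $D^h$.

Suppose first that $\Lmin$ is Lipschitz. By Lemma \ref{lem:linear}(b), there is $x_0>0$ such that
\[
\pp(X_{0-}+B_s\le\Lmin_s+x,\ s<\tau^0)\le cx/2,\qquad x\le x_0,\quad s\le T .
\]
Put $\eta=cx_0/(2\alpha+2x_0)$, and consider the region $\Lambda^h_s\le y\le\Lmin_s+x_0$. At $s=0$ we have $W\ge(c/2-\eta)y-C_Rh\ge-C_Rh$. At $y=\Lmin_s+x_0$, \eqref{eq:uncontrolled} and $\beta\ge0$ give $S\ge1-c\Lmin_s-cx_0/2-C_Rh$, and so
\[
W\ge cx_0/2-\eta(\alpha+x_0)-C_Rh=-C_Rh .
\]

Suppose instead that $\eta:=c-\sup_xF(x)/x>0$. Choose $x_0\ge4\alpha$ with $(c-\eta)x_0\ge1$, and consider the region $\Lambda^h_s\le y\le x_0$. Again $W\ge-C_Rh$ at $s=0$ and at $y=x_0$.

In both cases the minimum principle gives $W(t,\Lambda^h_t+x)\ge-C_Rh$ for $0\le x\le x_0/2$. Since $S(t,\Lambda^h_t+x)=1-D^h_t-G(t,x)$, this and \eqref{eq:almost} prove \eqref{eq:subcritical}.

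\step{3} We deduce that $G$ decays faster than linearly. For $s<t$, let $d=\max_{[s,t]}\Lambda^h-\Lambda^h_s$. By \eqref{eq:almost}, Lemma \ref{lem:linear}(a) and $\beta\ge0$,
\[
cd-C_Rh\le D^h_t-D^h_s\le G(s,d)+C_0\sqrt{t-s}.
\]
If $d\le x_0/2$, then \eqref{eq:subcritical} gives $\eta d\le C_0\sqrt{t-s}+C_Rh$. Otherwise we apply this bound at the first time the increment reaches $x_0/2$, and find $\sqrt{t-s}\ge\eta x_0/(4C_0)$, whereas $d\le2\alpha$. In both cases
\[
\Lambda^h_t-\Lambda^h_s\le H\sqrt{t-s}+C_Rh,
\]
with $H$ independent of $R$.

Let $C_Rh\le x\le1$. Consider the driftless density \eqref{eq:density} for the barrier $\Lambda^h$, at time $t$ and within distance $x$ of the barrier. It is bounded by each of
\[
\|f'\|_\infty\big(2x+(H+1)\sqrt t\big)\qquad\text{and}\qquad\|f\|_\infty\,\pp\big(B_r>-2x-H\sqrt r\text{ for all }r\le t\big).
\]
For $t\le x$, the first bound is at most $C\sqrt x$. For $t>x$, the event in the second bound forces the stationary Ornstein--Uhlenbeck process $e^{-z/2}B_{e^z}$ to stay above $-H-2$ on an interval of length $\log(1/x)$. Its probability decays exponentially in this length. The driftless density is therefore at most $Cx^{2a}$, for some $a>0$ depending only on $H$.

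The Girsanov density that removes $\beta$ has moments of all orders, bounded in terms of $\bmax$ and $T$. H\"older's inequality then gives
\begin{equation}\label{eq:decay}
G(t,x)\le Cx^{1+a},\qquad C_Rh\le x\le1 .
\end{equation}

\step{4} We close the estimate. Let $\rho=1/(2C_1R)$ and $M^*=\sup_{[0,t^*]}M<\infty$. Apply Lemma \ref{lem:linear}(b) with $s=(t-\rho^2)^+$. The second term there is at most $M^*/2$. If $s=0$, the first term is at most $\|f'\|_\infty$. If $s>0$, we split the integral at $K\rho$, for some $K>0$, and use
\[
k_{\rho^2}(x,y)\le\frac y{\rho^2},\qquad\int_{K\rho}^\infty k_{\rho^2}(x,y)\,dx\le\frac y{K\rho}.
\]
The first term is then at most $G(s,K\rho)/\rho^2+C_0/(K\rho)$. Provided that $C_Rh\le K\rho\le1$, it follows from \eqref{eq:vM} and \eqref{eq:decay} that
\[
\sup_{[0,t^*]}|v^h|\le2C_2\max\Big\{\|f'\|_\infty,\ 2C_1R\Big(CK^{1+a}\rho^a+\frac{C_0}K\Big)\Big\}.
\]
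Choose $K$ large, then $R$ large, and finally $h_0$ small. None of these choices depends on $\beta$, and they make the right-hand side at most $R/2$. Hence $t^*=T$, and Step 1 completes the proof.
\end{proof}

\end{document}
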